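\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\err}{\mathrm{err}}
\newcommand{\sus}{\mathrm{sus}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Realizing Win-Lose Outcomes with Randomized Strategies\\ in Finite-Horizon Multiagent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{realizability} problem for a multiagent system with finite-horizon goals asks for a Nash equilibrium in which the agents of a given set $W$ meet their goals and the others do not. For pure strategies in iterated Boolean games, it is known to be PSPACE-, EXPTIME-, and 2EXPTIME-complete for goals given by deterministic, nondeterministic, and alternating finite automata (DFA, NFA, AFA). In this work the agents randomize independently, and we study \emph{limit realizability}: is there, for every $\varepsilon>0$, an $\varepsilon$-equilibrium whose winning probabilities are within $\varepsilon$ of $1$ on $W$ and of $0$ elsewhere? This is strictly more permissive than realizability, yet we show that it has the same three complexities in iterated Boolean games. We also solve it for all finite stochastic concurrent games with explicit rational transition tables, where strategies depend on the visited states and actions may be hidden. There, both exact and limit realizability are EXPTIME-complete for DFA and NFA goals and 2EXPTIME-complete for AFA goals. Finally, we show that verifying an exact equilibrium with outcome $W$, given by randomized Moore machines, is PSPACE-complete for DFA and NFA goals but EXPSPACE-complete for AFA goals.
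\end{abstract}

\section{Introduction}

The designer of a multiagent system faces two basic questions. \emph{Realizability} asks whether a desired outcome can be sustained by a Nash equilibrium, and \emph{verification} asks whether a given strategy profile sustains it. A standard setting for both is the \emph{iterated Boolean game} (iBG) \cite{iBG}, in which the agents repeatedly choose actions, simultaneously and in full view of each other. Each agent has a temporal goal. A \emph{finite-horizon} goal is one that is met on a finite prefix of the play. It can be given by a DFA, an NFA, or an AFA, and the last of these captures logics such as LTLf \cite{GV13,GPW21}.

Rajasekaran and Vardi specify the desired outcome by the set $W$ of agents who are to meet their goals. They proved that realizability in iBGs is PSPACE-complete for DFA goals \cite{RV21}, EXPTIME-complete for NFA goals, and 2EXPTIME-complete for AFA goals, while verification is PSPACE-complete in all three cases \cite{RV22}. Their analysis concerns pure strategies and deterministic transitions, and it uses the fact that a deviating agent is identified at once.

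Randomization is natural when agents move simultaneously, but it often leads to undecidability. The existence of a randomized equilibrium with constrained payoffs is undecidable in turn-based stochastic games \cite{UW11} and in deterministic concurrent games \cite{BMS14}. Positive results are known for exact equilibria with payoffs in $\{0,1\}$ in turn-based games \cite{UW11}, for agents who care only whether they win almost surely \cite{GHLNW21}, for an approximate version of the problem in stopping games \cite{BHT26}, and for verification under an explicit time bound \cite{RV25}. In the theory of stochastic games, however, an outcome is usually regarded as sustainable if it is a limit of outcomes of $\varepsilon$-equilibria as $\varepsilon$ tends to $0$. When the outcome is ``exactly the agents in $W$ win'', we call this \emph{limit realizability}. It is a multiagent counterpart of limit-sure winning in two-agent zero-sum games \cite{dAHK07}. To our knowledge, its decidability has not been established before, even for iBGs.

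We determine the complexity of exact and limit realizability with independently randomizing agents, both in iBGs and in arbitrary finite stochastic concurrent game structures (CGSs) with explicit rational transition tables. As in \cite{RV22,BBMU15}, strategies depend on the sequence of visited states. In an iBG this sequence reveals all actions, but in a general CGS a deviation may be anonymous, or visible only statistically. We assume no stopping condition and no bound on the number of agents. Every entry in the following table is a completeness result.

\begin{center}
\begin{tabular}{llll}
\toprule
 & DFA & NFA & AFA\\
\midrule
Pure realizability, iBGs \cite{RV21,RV22} & PSPACE & EXPTIME & 2EXPTIME\\
Limit realizability, iBGs (Thm.~\ref{thm:ibg}) & PSPACE & EXPTIME & 2EXPTIME\\
Exact or limit realizability, stochastic CGSs (Thm.~\ref{thm:cgs}) & EXPTIME & EXPTIME & 2EXPTIME\\
\midrule
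Pure verification \cite{RV22} & PSPACE & PSPACE & PSPACE\\
Randomized exact verification (Thm.~\ref{thm:ver}) & PSPACE & PSPACE & EXPSPACE\\
\bottomrule
\end{tabular}
\end{center}

Randomization does not help for exact realizability, so the upper bounds in the third row contain those of \cite{RV22} for NFA and AFA goals. The limit problem behaves differently. Its answer can depend on the numerical values of the transition probabilities, so an algorithm that looks only at the game graph cannot solve it. We characterize it by a fixpoint whose one-step condition compares the gain from a deviation with its statistical visibility, measured by the Hellinger distance. In iBGs this condition becomes combinatorial, and a halving argument evaluates the fixpoint in space polylogarithmic in the size of the product game.

Our proofs build on several earlier ideas. We separate the primary play from deviations as in \cite{RV21}, and punish anonymous deviations through the suspect game of \cite{BBMU15}. The shape of the fixpoint and the order in which its small parameters are chosen come from \cite{dAHK07}. Rare actions monitored by statistical tests are a classical way to build $\varepsilon$-equilibria \cite{Vie00}, and sampling is used for limit-sure objectives in \cite{RS14}. The two statistical estimates that we prove are variants of Le Cam's minimax tests \cite{LeCam86} and of the Hellinger-process bound of \cite{KLS86}.

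\section{Background}

We assume familiarity with finite automata and Markov decision processes (MDPs). We write $\Delta(X)$ for the set of probability distributions on a finite set $X$.

\subsection{Concurrent Games and iBGs}

\begin{definition}[Stochastic CGS]
A \emph{stochastic CGS} consists of agents $\Omega=\{0,\dots,k-1\}$, finite nonempty action sets $ACT_i$, a finite set $S$ of states, an initial state $s_0$, a transition function $\tau:S\times D\to\Delta(S)$, and a goal $A^i$ for each agent. Here $D=\prod_i ACT_i$ is the set of \emph{decisions}, and $A^i$ is a DFA, NFA, or AFA over $S$. Agent $i$ \emph{wins} a play $s_0s_1s_2\ldots$ if $A^i$ accepts a finite prefix of $s_1s_2\ldots$. An \emph{iBG} is the case in which $S=D$ and each decision $\alpha$ leads surely to the state $\alpha$.
\end{definition}

For a general CGS, $\tau$ is given as a table of rational numbers. An iBG needs no table, and we allow its automata to be \emph{bounded-channel} \cite{RV22}, that is, to list their transitions over the actions of only some of the agents.

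\begin{definition}[Strategy]
A \emph{strategy} for Agent $i$ is a function $\pi_i:S^*\to\Delta(ACT_i)$. It is \emph{pure} if all its values are point masses. Under a \emph{profile} $\pi=(\pi_i)_{i\in\Omega}$ the agents draw their actions independently. We write $u_i(\pi)$ for the probability that Agent $i$ wins, and $b_i(\pi)$ for the supremum of this probability over all replacements of $\pi_i$.
\end{definition}

\begin{definition}[Realizability]
A profile $\pi$ is an \emph{$\varepsilon$-equilibrium} if $b_i(\pi)\le u_i(\pi)+\varepsilon$ for all $i$. It is an \emph{$(\varepsilon,W)$-NE} if, in addition, $u_i(\pi)\ge1-\varepsilon$ for $i\in W$ and $u_i(\pi)\le\varepsilon$ for $i\notin W$. A $(0,W)$-NE is called a \emph{$W$-NE}. The set $W$ is \emph{exactly realizable} if there is a $W$-NE, and \emph{limit realizable} if there is an $(\varepsilon,W)$-NE for every $\varepsilon>0$.
\end{definition}

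Let $L=\Omega\setminus W$, and define the \emph{error} of a profile as
\[
\err(\pi)=\max\bigl(\{\Pr\nolimits_\pi[\text{some agent in $W$ does not win}]\}\cup\{b_j(\pi):j\in L\}\bigr).
\]
Its two parts are quantitative forms of the Primary-Trace and $j$-Deviant-Trace Conditions of \cite{RV21}. A profile of error at most $\varepsilon$ is an $(\varepsilon,W)$-NE, and an $(\varepsilon,W)$-NE has error at most $(k+1)\varepsilon$. Hence $W$ is exactly realizable iff some profile has error $0$, and limit realizable iff the infimum of the errors is $0$.

\begin{example}\label{ex:run}
We adapt the hide-or-run game of \cite{dAHK07}. In each round Agent 0 hides or runs, and Agent 1 waits or throws. At the first run, Agent 0 wins if Agent 1 waits, and Agent 1 wins otherwise. The set $W=\{0\}$ is not exactly realizable, since Agent 1 can throw in a round in which a run is possible. As an iBG, the game is limit realizable: Agent 1 waits, and Agent 0 runs with probability $\varepsilon$ in each round, but hides forever after seeing a throw.

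Now suppose that a round of hiding reveals only a random bit, which is $1$ with probability $1/2$ after waiting and with probability $\theta\in(0,1)$ after throwing. If $\theta=1/2$, then always throwing does not change the probability of a run, so every profile has error at least $1/2$. We will see that $W$ is limit realizable for every other $\theta$.
\end{example}

\subsection{The Product Game}\label{sec:product}

Convert each goal into a DFA with state set $Q^i$ and transition function $\delta^i$, and make its accepting states absorbing. The \emph{product game} has state set $V=S\times\prod_iQ^i$ and initial state $v_0$. The size of $V$ is at most exponential for DFA and NFA goals, and doubly exponential for AFA goals. Let $F_i\subseteq V$ be the set where the $i$th DFA accepts, and let $T=\bigcap_{i\in W}F_i$, with $T=V$ if $W=\emptyset$. No play leaves these sets.

The automaton states are determined by the history, so we regard strategies as functions of histories in $V$, and we allow any start state. For a history $h$, the profile $\pi|h$ is the continuation of $\pi$ from the last state of $h$. A \emph{mixed decision} is a tuple $x\in\prod_i\Delta(ACT_i)$, and $p_{v,x}\in\Delta(V)$ is the distribution of the next state when $x$ is played at $v$. We write $x[j\mapsto y]$ for $x$ with its $j$th component replaced by $y$. A \emph{mode} of $x$ is a decision $\alpha$ such that each $\alpha_i$ is a most likely action under $x_i$. Any group of agents plays its part of a mode with probability at least $1/|D|$.

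We use the following standard fact \cite{dA97,dAHK07}. In a finite MDP, the states from which a set $G$ can be reached with probability $1$ form the set
\begin{equation}\label{eq:mdp}
\nu Y.\,\mu X.\;G\cup\{v:\text{some action at $v$ has all outcomes in $Y$ and some outcome in $X$}\},
\end{equation}
where $\nu$ and $\mu$ denote greatest and least fixpoints. This set is computable in polynomial time, and a pure memoryless strategy suffices on it.

\section{Realizability}

We first determine which sets of agents can be punished together. This settles exact realizability and prepares the characterization of limit realizability. We then specialize to iBGs and prove the lower bounds.

\subsection{Punishing Deviating Agents}

Following \cite{BBMU15}, the \emph{suspects} of a move from $v$ to $v'$ under a decision $\alpha$ are
\[
\sus(v,\alpha,v')=\{j\in L: p_{v,\alpha[j\mapsto a]}(v')>0\text{ for some }a\in ACT_j\}.
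\]
Let $\cZ$ be the greatest set of pairs $(v,J)\in V\times2^L$ such that, for each $(v,J)\in\cZ$,
\begin{enumerate}
\item $v\notin F_j$ for all $j\in J$, and
\item some decision $\alpha$ satisfies $(v',J\cap\sus(v,\alpha,v'))\in\cZ$ for all $v'\in V$.
\end{enumerate}
Such an $\alpha$ is \emph{safe} at $(v,J)$. By maximality, $\cZ$ contains every pair $(v,\emptyset)$ and is closed under shrinking $J$. We put
\[
Z=\{v:(v,L)\in\cZ\},\qquad G=Z\cap T .
\]
The next lemma says that agents who can be held to small winning probabilities can be held to $0$. It relies on the goals being finite-horizon.

\begin{lemma}\label{lem:punish}
(a) If $(v,J)\in\cZ$, then some pure finite-state profile from $v$ has $b_j=0$ for all $j\in J$.

(b) For all sufficiently small $c>0$, every profile $\pi$ from every state $v$ satisfies $(v,\{j\in L:b_j(\pi)<c\})\in\cZ$.
\end{lemma}

\begin{proof}
(a) Fix a safe decision for each pair in $\cZ$. The agents play the decision of the current pair and then intersect its second component with the suspects of the observed move. If only $j\in J$ deviates, then $j$ remains in that component, so $F_j$ is never visited.

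(b) Compute $\cZ$ by removing the pairs that violate condition 1 at stage $0$, and those that violate condition 2 at later stages. Let $\kappa$ be the least positive transition probability divided by $|D|$. We show that if $(v,J)$ is removed by stage $n$, then every profile $\pi$ from $v$ has $b_j(\pi)\ge\kappa^n$ for some $j\in J$. This is clear for pairs removed at stage $0$. Otherwise, let $\alpha$ be a mode of the first mixed decision of $\pi$. Some pair $(v',J\cap\sus(v,\alpha,v'))$ was removed by stage $n-1$, so some $j\in J\cap\sus(v,\alpha,v')$ has $b_j(\pi|vv')\ge\kappa^{n-1}$. This agent has an action that leads to $v'$ with probability at least $\kappa$, which completes the induction. There are finitely many stages, so (b) follows.
\end{proof}

To \emph{punish $J$} means to switch to the profile of part (a). From a state of $G$, punishing $L$ gives error $0$.

If $p_{v,\alpha}(v')>0$, then $\sus(v,\alpha,v')=L$. The decisions that are safe at the pairs $(v,L)$ therefore define an MDP on $Z$.

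\begin{theorem}\label{thm:exact}
The set $W$ is exactly realizable iff $v_0\in Z$ and $G$ can be reached from $v_0$ with probability $1$ in this MDP. In that case there is a pure finite-state $W$-NE.
\end{theorem}

\begin{proof}
$(\leftarrow)$ In the proof of Lemma~\ref{lem:punish}(a), choose the decisions at the pairs $(v,L)$ according to a pure memoryless strategy that reaches $G$ from $v_0$ with probability $1$. Without deviations the set of suspects remains $L$, so the resulting profile has error $0$.

$(\rightarrow)$ Let $\err(\pi)=0$. Then $v_0\in Z$ by Lemma~\ref{lem:punish}(b). Let $h$ be a history of positive probability that ends in $v$, and let $\alpha$ be in the support of $\pi(h)$. Each $j\in\sus(v,\alpha,v')$ can bring about $hv'$ with positive probability, so $b_j(\pi|hv')=0$. By Lemma~\ref{lem:punish}(b), $\alpha$ is safe at $(v,L)$. Thus $\pi$ is a strategy in the MDP, and it reaches $G$ with probability $1$.
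\end{proof}

In particular, exact realizability in iBGs is the problem solved in \cite{RV21,RV22}.

\subsection{Limit Realizability}

In the limit problem a deviation may succeed with small probability, provided that it cannot be repeated often without being noticed. We measure how noticeable it is by the squared Hellinger distance
\[
H(p,q)=1-\sum_{v}\sqrt{p(v)q(v)}=\frac12\sum_v\Bigl(\sqrt{p(v)}-\sqrt{q(v)}\Bigr)^2\in[0,1].
\]

\begin{definition}[$K$-Step]
Let $X\subseteq Y\subseteq Z$, $v\in Y$, and $K\ge1$. Consider a mixed decision $x$ and a map $J:V\to2^L$ with $(v',J(v'))\in\cZ$ for all $v'$. Put $p=p_{v,x}$, $\rho=p(X)$, and $B_j=\{v':j\notin J(v')\}$. The pair $(x,J)$ is a \emph{$K$-step from $v$ to $X$ within $Y$} if
\begin{enumerate}
\item[(S1)] $K\,p(V\setminus Y)<\rho$, and
\item[(S2)] $K\,q(B_j)<H(p,q)+\rho$ for all $j\in L$ and $y\in\Delta(ACT_j)$, where $q=p_{v,x[j\mapsto y]}$.
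\end{enumerate}
We write $\Pre(Y,X)$ for the set of states $v\in Y$ that have such a step for every $K$.
\end{definition}

Intuitively, $\rho$ is the rate of progress, and $J(v')$ is the set to be punished if the play leaves $Y$ at $v'$. Condition (S2) requires the chance that Agent $j$ escapes punishment to be negligible compared with the sum of the visibility of its deviation and the rate of progress. Note that (S1) implies $\rho>0$, and that a $K$-step is also a $K'$-step for $1\le K'\le K$. The operator $\Pre$ is monotone in both arguments, so we can define
\[
Y^*=\nu Y.\,\mu X.\;G\cup\Pre(Y,X),
\]
where $Y$ ranges over the sets with $G\subseteq Y\subseteq Z$. Let $\Lambda$ be the set of states from which the infimum of the errors is $0$. We prove that $\Lambda=Y^*$.

\paragraph{From the Fixpoint to Equilibria}
We begin by extracting from (S2) a single statistical test that works against every deviation of Agent $j$.

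\begin{lemma}\label{lem:test}
For every $K$-step $(x,J)$ from $v$ and every $j\in L$, there is a function $f:V\to(0,\infty)$ with $\E_p[f]=1$ such that every $q=p_{v,x[j\mapsto y]}$ satisfies
\[
\E_q[1/f]+K\,q(B_j)\le1+3\rho .
\]
\end{lemma}

\begin{proof}
For $g:V\to(0,\infty)$ let $\Phi(g,y)=\frac12(\E_p[g]+\E_q[1/g])+Kq(B_j)$. Minimizing over each value of $g$ separately gives
\[
\inf_g\Phi(g,y)=1-H(p,q)+Kq(B_j).
\]
This is continuous in $y$, so by (S2) its maximum is below $1+\rho$. The function $\Phi$ is continuous, convex in $g$, and affine in $y$, and $y$ ranges over a compact simplex. Under these conditions the minimax theorem \cite{Sion58} gives $\inf_g\max_y\Phi=\max_y\inf_g\Phi$. Hence some $g$ has $\Phi(g,y)\le1+\rho$ for all $y$.

Let $f=g/\E_p[g]$. Writing $t=Kq(B_j)$, we have $0\le t\le1+\rho$, and the inequality of arithmetic and geometric means gives
\[
\E_q[1/f]=\E_p[g]\,\E_q[1/g]\le(1+\rho-t)^2\le(1+\rho)(1+\rho-t)\le1+3\rho-t. \qedhere
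\]
\end{proof}

\begin{lemma}\label{lem:suff}
From every state of $Y^*$ there are finite-state profiles of arbitrarily small error.
\end{lemma}

\begin{proof}
Enumerate $Y^*\setminus G$ as $v_1,\dots,v_m$ so that $v_i\in\Pre(Y^*,X_i)$, where $X_i=G\cup\{v_1,\dots,v_{i-1}\}$. Fix $\eta\in(0,1)$. For $i=1,\dots,m$ in this order, let
\[
R_i=\frac1{\rho_1\cdots\rho_{i-1}},\qquad K_i=\frac{e^{3R_i/\eta}}{\eta^2},
\]
and choose a $K_i$-step $(x^i,J_i)$ from $v_i$ to $X_i$ within $Y^*$. Let $\rho_i$ be its rate of progress, $B_{ij}$ its sets $B_j$, and $f_{ij}$ its tests from Lemma~\ref{lem:test}. Put $N_i=\lfloor R_i/(\eta\rho_i)\rfloor$.

The profile starts with a \emph{main phase}, in which the agents keep counters $n_i$, initially $0$, and scores $M_{ij}$ for $j\in L$, initially $1$. At the current state $v$ they act as follows.
\begin{enumerate}
\item If $v\in G$, they punish $L$.
\item If $v\notin Y^*$ and the previous state was $v_i$, they punish $J_i(v)$.
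\item If $v=v_i$, and either $n_i=N_i$ or $M_{ij}>1/\eta$ for some $j$, they punish $L$.
\item Otherwise $v=v_i$ for some $i$, and they play $x^i$. On seeing the next state $v'$, they increment $n_i$ and multiply each $M_{ij}$ by $f_{ij}(v')$.
\end{enumerate}
Rules 1--3 end the main phase. It lasts at most $\sum_iN_i$ rounds, so the profile is finite-state.

\emph{Agents in $W$.} Consider the play without deviations and with rule 3 disabled, and let $C_i$ be the number of visits to $v_i$ in its main phase. From $v_i$, with probability at least $\rho_1\cdots\rho_i=\rho_i/R_i$, the play reaches $G$ through states of decreasing index. Hence $\E[C_i]\le R_i/\rho_i$, and the main phase ends almost surely. By (S1), the play leaves $Y^*$ from $v_i$ with probability at most $\E[C_i]\rho_i/K_i\le R_i/K_i\le\eta$. By Markov's inequality, $C_i>N_i$ has probability at most $\eta$. Each $M_{ij}$ is a nonnegative martingale that starts at $1$, so by the maximal inequality it ever exceeds $1/\eta$ with probability at most $\eta$. Outside these events the play reaches $G$ and rule 3 never applies. So under the actual profile, all agents in $W$ win with probability at least $1-m(k+2)\eta$.

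\emph{Agents in $L$.} Let $j\in L$ use any strategy. It can win only if the main phase ends without $j$ being punished, and this requires a main-phase move from some $v_i$ into $B_{ij}$. Fix $i$ and consider
\[
U=(1+3\rho_i)^{-n_i}/M_{ij}.
\]
This quantity starts at $1$, stays positive, and changes only when rule 4 is applied at $v_i$. In such a round, let $q$ be the conditional distribution of the next state. By Lemma~\ref{lem:test}, and since $M_{ij}\le1/\eta$ and $n_i+1\le N_i$, the conditional expected decrease of $U$ is at least
\[
\frac{U\,K_i\,q(B_{ij})}{1+3\rho_i}\;\ge\;\eta\,e^{-3\rho_iN_i}K_i\,q(B_{ij})\;\ge\;\frac{q(B_{ij})}{\eta}.
\]
Summing over all rounds, the expected number of main-phase moves from $v_i$ into $B_{ij}$ is at most $\eta$. Thus $b_j\le m\eta$, and the error is at most $m(k+2)\eta$.
\end{proof}

\paragraph{From Equilibria to the Fixpoint}
For the converse we must handle arbitrary profiles. The idea is that a deviation violating (S2) gains at least a fixed fraction of what it reveals. If it gains almost nothing in total, then it hardly changes the distribution of the play, and we can compare the two distributions.

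\begin{lemma}\label{lem:nec}
$\Lambda\subseteq Y^*$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:punish} gives $G\subseteq\Lambda\subseteq Z$. Let $X$ be the least fixpoint of $X\mapsto G\cup\Pre(\Lambda,X)$. It suffices to show that $X=\Lambda$, so suppose that $v\in\Lambda\setminus X$. Choose $K$ such that no state of $\Lambda\setminus X$ has a $K$-step to $X$ within $\Lambda$. Choose $c$ as in Lemma~\ref{lem:punish}(b), small enough that every profile from a state outside $\Lambda$ has error at least $c$. Let $\pi$ be a profile from $v$ with error at most $\varepsilon$, and let $P$ be the distribution of its play. We derive a contradiction for small $\varepsilon$.

\emph{Choosing the deviator.} Whenever the play first leaves $\Lambda$, one of the at most $k+1$ quantities that define the error is at least $c$ in the continuation. An agent in $L$ can follow $\pi$ up to that moment and deviate afterwards. Hence the play leaves $\Lambda$ with probability at most $(k+1)\varepsilon/c$.

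Call a history \emph{inner} if all its states are in $\Lambda\setminus X$. For an inner history $h$, let $p_h$ be the distribution of the next state under $\pi$, and let $\rho_h=p_h(X)$. Since $\Lambda\cap T\subseteq G\subseteq X$, the play stays inner forever with probability at most $\varepsilon$. Therefore
\begin{equation}\label{eq:progress}
\sum_{h\text{ inner}}P(h)\rho_h\ge1-\varepsilon-(k+1)\varepsilon/c .
\end{equation}
Define $J_h(v')=L$ for $v'\in Z$, and $J_h(v')=\{j\in L:b_j(\pi|hv')<c\}$ otherwise. Then $(v',J_h(v'))\in\cZ$ for all $v'$, but $(\pi(h),J_h)$ is not a $K$-step. The inner histories at which (S1) fails contribute at most $K(k+1)\varepsilon/c$ to the sum in \eqref{eq:progress}. To every other inner history assign one agent for which (S2) fails. For small $\varepsilon$, there is then an agent $j\in L$ whose set $I$ of assigned histories satisfies
\begin{equation}\label{eq:share}
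\sum_{h\in I}P(h)\rho_h\ge\frac1{2k}.
\end{equation}
For $h\in I$, let $y_h$ witness the failure of (S2), let $q_h$ be the resulting distribution of the next state, and let $B_h=\{v':j\notin J_h(v')\}$. The \emph{cost} $w_h=H(p_h,q_h)+\rho_h$ satisfies $w_h\le2$ and $w_h\le Kq_h(B_h)$.

\emph{The deviation.} Call $h\in I$ \emph{active} if the costs of its proper prefixes in $I$ sum to less than $1$. For a play, let $C$ be the total cost of its active prefixes, so that $0\le C\le3$. Let $Q$ be the distribution of the play when Agent $j$ plays $y_h$ at each active $h$ and follows $\pi_j$ elsewhere.

The set $B_h$ is disjoint from $Z$, so a play contains at most one move from an active $h$ into $B_h$. After such a move, the continuation of $\pi$ has $b_j\ge c$. By switching to a nearly optimal strategy at that point, Agent $j$ shows that $\varepsilon\ge c\sum_{h\text{ active}}Q(h)q_h(B_h)$. Consequently,
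\begin{equation}\label{eq:Q}
\E_Q[C]=\sum_{h\text{ active}}Q(h)w_h\le K\varepsilon/c .
\end{equation}
On the other hand, the sum in \eqref{eq:share} is the $P$-probability of moving into $X$ from a history in $I$. The active histories contribute at most $\E_P[C]$, since $\rho_h\le w_h$. The others contribute at most $P(C\ge1)\le\E_P[C]$. Thus
\begin{equation}\label{eq:P}
\E_P[C]\ge\frac1{4k}.
\end{equation}

\emph{Comparing $P$ and $Q$.} Let $P_n$ and $Q_n$ be the distributions of the first $n$ moves. The sum $\sum_{v'}\sqrt{P(hv')Q(hv')}$ equals $\sqrt{P(h)Q(h)}\,(1-H(p_h,q_h))$ if $h$ is active, and $\sqrt{P(h)Q(h)}$ otherwise. Telescoping and applying the Cauchy--Schwarz inequality, we get
\[
H(P_n,Q_n)\le\sum_{h\text{ active}}\sqrt{P(h)Q(h)}\,w_h\le\sqrt{\E_P[C]\,\E_Q[C]}\le\sqrt{3\,\E_Q[C]} .
\]
Let $C_n\le3$ be the cost accumulated within the first $n$ moves. The pointwise inequality $P_n\le2Q_n+2(\sqrt{P_n}-\sqrt{Q_n})^2$ yields $\E_P[C_n]\le2\,\E_Q[C_n]+12\,H(P_n,Q_n)$. Letting $n\to\infty$, we obtain
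\[
\E_P[C]\le2\,\E_Q[C]+12\sqrt{3\,\E_Q[C]} .
\]
For small $\varepsilon$ this contradicts \eqref{eq:Q} and \eqref{eq:P}.
\end{proof}

Combining Lemmas~\ref{lem:suff} and~\ref{lem:nec} gives the characterization.

\begin{theorem}\label{thm:char}
In a stochastic CGS, $W$ is limit realizable iff $v_0\in Y^*$. In that case there is a finite-state $(\varepsilon,W)$-NE for every $\varepsilon>0$.
\end{theorem}

We can now finish Example~\ref{ex:run}. There, $Z$ consists of the states at which Agent 1 has not won. Take $Y=Z$ and $X=G$, and punish Agent 1 wherever possible. Let Agent 0 run with probability $\rho\le1/2$ while Agent 1 waits. Condition (S1) holds. If Agent 1 instead throws with probability $\lambda$, then $q(B_1)=\rho\lambda$, and the change in the probability of the bit $1$ gives $H(p,q)\ge\lambda^2(\theta-\frac12)^2/32$. So (S2) holds for $\lambda<1/K$ because of the term $\rho$, and for $\lambda\ge1/K$ as soon as $\rho\le(\theta-\frac12)^2/(32K^2)$. Such a $\rho>0$ exists whenever $\theta\neq1/2$.

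\paragraph{Complexity}
Let $n$ be the size of the input, with $\tau$ given as a table. The set $\cZ$ and the condition of Theorem~\ref{thm:exact} can be computed in time polynomial in $|V|$, $2^k$, and $n$. Computing $Y^*$ takes polynomially many (in $|V|$) tests of the form $v\in\Pre(Y,X)$.

In such a test, only the values of $J$ on the at most $|S|$ successors of $v$ matter, so there are at most $2^{k|S|}$ maps to try. If $K$-steps exist for all $K$, then one of these maps serves for all $K$. For a fixed map, the test is a first-order sentence over the reals with prefix $\forall K\,\exists x\,\forall y,r$. Here $y$ lists a deviation for each $j\in L$, and the variables $r$ stand for the square roots in $H$, through the premises $r\ge0$ and $r^2=p(v')q(v')$. The sentence has polynomial length and degree $O(k)$. By Renegar's theorem \cite{Ren92}, prenex sentences over the reals with a fixed number of quantifier blocks, and with length and degree at most $\ell$, are decidable in time $2^{\ell^{O(1)}}$. The total time is therefore $|V|^{O(1)}2^{n^{O(1)}}$.

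\begin{theorem}\label{thm:upper}
For stochastic CGSs with explicit rational transition tables, exact and limit realizability are in EXPTIME for DFA and NFA goals, and in 2EXPTIME for AFA goals.
\end{theorem}

\subsection{Iterated Boolean Games}

In an iBG, a decision $\alpha$ leads from $v$ to a unique state $v\cdot\alpha$, and this state records $\alpha$. For $j\in L$, let $Z_j\subseteq Q^j$ be the greatest set of nonaccepting states such that each $q\in Z_j$ has a decision $\alpha$ with $\delta^j(q,\alpha[j\mapsto a])\in Z_j$ for all $a$. This is the winning region of the safety game of \cite{RV21}, and $(v,\{j\})\in\cZ$ iff the $Q^j$-component of $v$ is in $Z_j$.

Call $\alpha$ \emph{guarded} at $v$ if, for all $j\in L$ and all $a\in ACT_j$, the $Q^j$-component of $v\cdot\alpha[j\mapsto a]$ is in $Z_j$. A move other than the prescribed one has at most one suspect. Hence $Z$ is the set of states from which there is an infinite path of guarded decisions.

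\begin{definition}[Box]
A \emph{box} at $v$ is a set $[\alpha,\beta]=\prod_i\{\alpha_i,\beta_i\}$, where $\alpha$ is guarded at $v$ and $\beta$ is any decision. Its \emph{outcomes} are the states $v\cdot\gamma$ for $\gamma\in[\alpha,\beta]$. It is \emph{inside} a set $Y$ if all its outcomes are in $Y$.
\end{definition}

If $\gamma\in[\alpha,\beta]$, then $[\alpha,\gamma]$ is a box contained in $[\alpha,\beta]$. We use this repeatedly.

\begin{lemma}\label{lem:box}
In an iBG, a state $v\in Y$ is in $\Pre(Y,X)$ iff it has a box $[\alpha,\beta]$ inside $Y$ with $v\cdot\beta\in X$.
\end{lemma}

\begin{proof}
$(\rightarrow)$ Take a $K$-step $(x,J)$ with $K=2|D|$, and let $\alpha$ be a mode of $x$. If $\alpha$ were not guarded, some $j\in L$ would have an action that gives $q(B_j)\ge1/|D|$, contradicting (S2). Let $\beta$ be a most likely decision among those leading into $X$. Its probability is at least $\rho/|D|$. Since $\alpha$ is a mode, every $\gamma\in[\alpha,\beta]$ is at least as likely as $\beta$. By (S1), no such $\gamma$ leads out of $Y$.

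$(\leftarrow)$ Given $K$, let each Agent $i$ play $\beta_i$ with probability $\eta=1/(2kK)$ and $\alpha_i$ otherwise. Then $\rho>0$ and (S1) holds. Set $J=L$ on the outcomes of the box. Set $J(v\cdot\alpha[j\mapsto a])=\{j\}$ for $j\in L$ and $a\notin\{\alpha_j,\beta_j\}$, and set $J=\emptyset$ elsewhere. If a deviation of Agent $j$ puts mass $\lambda$ outside $\{\alpha_j,\beta_j\}$, then $q(B_j)\le\lambda k\eta$ and $H(p,q)\ge\lambda/2$. So (S2) holds.
\end{proof}

In the \emph{box MDP} on $V$, an action is a box, and a decision is drawn from it uniformly. Consider the set \eqref{eq:mdp} for this MDP and our set $G$. Each of its states has a guarded decision that stays in the set; for states of $G$ this holds because no play leaves $T$. So the set is contained in $Z$, and by Lemma~\ref{lem:box} it equals $Y^*$.

For DFA goals, the box MDP has exponential size, so evaluating \eqref{eq:mdp} directly takes exponential time and space. We now use the structure of boxes to reduce the space.

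\paragraph{DFA Goals}
We define relations $\to_0,\to_1,\ldots$ on $V$, and write $\to_n^*$ for their reflexive transitive closures.
\begin{enumerate}
\item $u\to_0t$ if $t=u\cdot\alpha$ for some $\alpha$ guarded at $u$.
\item An \emph{$(n,r)$-hop} from $u$ to $t$ is a box $[\alpha,\beta]$ at $u$ such that $t=u\cdot\beta$ and $u\cdot\gamma\to_n^*r$ for all $\gamma\in[\alpha,\beta]\setminus\{\beta\}$.
\item $r\to_{n+1}t$ if a nonempty sequence of $(n,r)$-hops leads from $r$ to $t$.
\end{enumerate}
Boxes with $\alpha=\beta$ show that $\to_0$ is contained in $\to_1$. By induction, each $\to_n$ is contained in $\to_{n+1}$.

If $r\to_n^*t$, then $t$ can be reached from $r$ with probability $1$ in the box MDP. Indeed, this property is transitive and holds for $\to_0$. For $r\to_{n+1}t$ we follow the hops, and whenever an unintended decision is drawn we return to $r$, by induction, and try again.

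For the converse we use end components \cite{dA97}. A nonempty set $C\subseteq V$ is a \emph{component} if every state of $C$ has a box inside $C$, and these boxes make $C$ strongly connected. A state $t$ is an \emph{outlet} of $C$ if there is a box $[\alpha,\beta]$ at some $u\in C$ such that $t=u\cdot\beta$ and all other decisions of the box lead into $C$. Every state of $C$ is an outlet of $C$.

Let $Y$ be a set in which every state has a $\to_0$-successor. The graph $\Gamma_n(Y)$ has vertex set $Y$. It has an edge from $u$ to $t$ if $u\to_0t$, or if $t$ is an outlet of a component $C$ with $u\in C\subseteq Y$ and $|C|<2^n$. A \emph{bottom} of this graph is a strongly connected component with no outgoing edge.

\begin{lemma}\label{lem:bottom}
Let $B$ be a bottom of $\Gamma_n(Y)$ with $|B|<2^n$. Then every box at a state of $B$ that is inside $Y$ is inside $B$.
\end{lemma}

\begin{proof}
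We first check that $B$ is a component. Each state of $B$ has a $\to_0$-successor in $Y$, which lies in $B$. Suppose that an edge from $u\in B$ to $t$ is due to a component $C$. Then $C\subseteq B$, since all states of $C$ are outlets, and $t\in B$. So $t$ is reachable from $u$ through boxes inside $B$, as required.

Now suppose that a box $[\alpha,\beta]$ at $u\in B$ is inside $Y$ but not inside $B$. Among its decisions that lead out of $B$, let $\gamma$ differ from $\alpha$ in the fewest coordinates. All other decisions of $[\alpha,\gamma]$ lead into $B$, so $u\cdot\gamma$ is an outlet of $B$. Since $|B|<2^n$, this gives an edge out of $B$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:halving}
(a) If $C$ is a component with $|C|<2^n$, then $u\to_n^*t$ for every $u\in C$ and every outlet $t$ of $C$.

(b) If $2^n>|V|$, then $v\in Y^*$ iff $v\to_n^*g$ for some $g\in G$.
\end{lemma}

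\begin{proof}
(a) The case $n=0$ is vacuous. Assume the claim for $n$, and let $|C|<2^{n+1}$. By Lemma~\ref{lem:bottom} and the strong connectivity of $C$, each bottom of $\Gamma_n(C)$ either equals $C$ or has at least $2^n>|C|/2$ states. So there is exactly one bottom. Let $r$ be a state in it. Then $r$ is reachable in $\Gamma_n(C)$ from every $u\in C$, and the induction hypothesis gives $u\to_n^*r$ for all $u\in C$. It follows that each move along a box inside $C$ is an $(n,r)$-hop, and so is the final move to an outlet $t$. Hence $u\to_n^*r\to_{n+1}t$.

(b) The direction $(\leftarrow)$ was shown above. Let $v\in Y^*$, and let $B$ be a bottom of $\Gamma_n(Y^*)$ reachable from $v$. From every state of $Y^*$, the set $G$ is reachable through boxes inside $Y^*$. By Lemma~\ref{lem:bottom}, $B$ therefore meets $G$. By (a), every edge of $\Gamma_n(Y^*)$ belongs to $\to_n^*$.
\end{proof}

\paragraph{Complexity}
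For DFA goals, states of $V$ and decisions have polynomial length, and Lemma~\ref{lem:halving}(b) applies with a polynomial $n$. The sets $Z_j$, the relation $\to_0$, and membership in $Z$ and $G$ are computable in polynomial space. Savitch's procedure decides reachability in a graph on $V$ using $O(\log^2|V|)$ space in addition to that of an edge test. Two nested uses of it, together with an enumeration of boxes and their decisions, reduce $\to_{i+1}^*$ to $\to_i^*$. Each of the $n$ levels thus adds only polynomial space.

For NFA and AFA goals, we build the box MDP and evaluate \eqref{eq:mdp}. These arguments need only that $|D|$ is at most exponential, so they also cover bounded-channel goals.

\begin{theorem}\label{thm:ibgupper}
In iBGs, limit realizability is in PSPACE for DFA goals, in EXPTIME for NFA goals, and in 2EXPTIME for AFA goals.
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

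\paragraph{NFA and AFA Goals}
If $W=\emptyset$, then $G=Z=Y^*$, so limit, exact, and pure realizability coincide. We prove hardness in this case. The encoding follows the NFA reduction of \cite{RV22}, arranged so that it also serves for AFA goals and for verification.

Let $M$ be an alternating Turing machine with two, possibly equal, transitions from each configuration. Consider an input on which every branch halts and uses at most $N-3$ cells. In a two-agent iBG, Agent 0 is meant to write a blank, followed by the configurations of one branch in blocks of $N-2$ letters. A block consists of a header, which names the transition to be taken, and $N-3$ cells, with the machine state attached to the scanned cell. Agent 1 writes bits. A word is \emph{faulty} if no accepting state occurs before its last position and one of the following holds.
\begin{itemize}
\item Its length is less than $N$, and the letters of Agent 0 are not a prefix of a blank followed by a block for the initial configuration.
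\item Its length is at least $N$, and the last letter of Agent 0 does not follow from the letter $N-2$ positions earlier. A header must be followed at this distance by a header. A cell must be followed by the content determined by the cell, its two neighbors, and the header of its block.
\item It contains a rejecting state, or a universal state in a block whose header differs from the bit that Agent 1 wrote in the round before that header.
\end{itemize}
Agent 0 has a pure strategy that avoids all faulty words iff $M$ accepts, since such a strategy is precisely a way of writing an accepting branch for every sequence of universal choices.

\begin{lemma}\label{lem:faulty}
The faulty words are recognized by an NFA constructible in time polynomial in the input and $N$, and by an AFA constructible in time polynomial in the input and $\log N$.
\end{lemma}

\begin{proof}
If the $N$th letter from the end is marked whenever it exists, then a DFA of polynomial size recognizes the faulty words. An NFA guesses the position of the mark, or its absence, and checks the guess by counting.

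For the AFA, let $\ell$ be least with $2^\ell>N$. Take nonaccepting states $z_0,\dots,z_{\ell-1},o$ whose transitions on every letter are
\[
z_i\mapsto z_i\oplus(z_0\wedge\dots\wedge z_{i-1}),\qquad o\mapsto o\vee(z_0\wedge\dots\wedge z_{\ell-1}),
\]
with negations implemented by dual states. Then $z_i$ accepts a word iff bit $i$ of its length is $1$, and $o$ accepts it iff its length is at least $2^\ell$. A conjunction of these states and their duals expresses that exactly $N-1$ letters remain. The AFA simulates the DFA, using this condition and its negation to decide whether the current letter is marked.
\end{proof}

Give Agent 0 the empty goal, and give Agent 1 the faulty words. Then $\emptyset$ is realizable iff $M$ accepts. Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME \cite{CKS81}. We obtain EXPTIME-hardness for NFA goals and 2EXPTIME-hardness for AFA goals. With two agents, the transition table of the iBG has polynomial size, so these bounds also hold for explicit CGSs.

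\paragraph{DFA Goals}
For iBGs we reduce from the nonemptiness of an intersection of DFAs, which is PSPACE-complete \cite{Koz77}. Agent 0 writes letters and a fresh end marker, and the other agents have one action each. Agent $i$ wins when the first end marker is written, provided that the $i$th DFA accepts the word before it. Let $W=\Omega$. If the intersection is nonempty, some pure profile has error $0$. Otherwise every profile has error $1$. Together with Theorem~\ref{thm:ibgupper}, this gives our result for iBGs.

\begin{theorem}\label{thm:ibg}
Limit realizability in iBGs is PSPACE-complete for DFA goals, EXPTIME-complete for NFA goals, and 2EXPTIME-complete for AFA goals.
\end{theorem}

With stochastic transitions, DFA goals become harder. Let $M$ be an alternating polynomial-space machine, all of whose branches on the given input halt within $t$ steps. A state of the CGS records the machine state, the head position, and the last transition together with the cell at which it was applied. In each round, Agent 0 claims a scanned symbol and selects one of the two transitions for that symbol. At universal states, a fair coin replaces its selection. Halting states are absorbing, and a move off the tape leads to a rejecting state. For each cell there is an agent with a single action. Its DFA tracks the content of that cell, and accepts when an accepting state is reached with no false claim about the cell. Agent 0 always wins, and $W=\Omega$. The construction takes polynomial time.

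If $M$ accepts, then truthful play along an accepting computation tree has error $0$. From a nonhalting configuration that does not lead to acceptance, with probability at least $1/2$ the next round contains a false claim or produces another configuration that does not lead to acceptance. So if $M$ rejects, every profile has error at least $2^{-t}$. Together with Theorem~\ref{thm:upper}, this gives our result for general games.

\begin{theorem}\label{thm:cgs}
For stochastic CGSs with explicit rational transition tables and strategies that depend on the state history, exact and limit realizability are both EXPTIME-complete for DFA and NFA goals, and both 2EXPTIME-complete for AFA goals.
\end{theorem}

\section{Verification}

We are now given a stochastic CGS or an iBG, a set $W$, and a \emph{randomized Moore machine} for each agent. Such a machine updates its state deterministically on reading a game state, and each of its states outputs a rational distribution on actions. In an iBG the machines may be bounded-channel. The question is whether the profile is a $W$-NE, that is, whether its error is $0$. We check the agents one at a time, as in \cite{RV22}.

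\paragraph{Agents in $L$}
We have $b_j>0$ iff $A^j$ accepts a finite word that can arise when Agent $j$ acts arbitrarily and all other choices have positive probability. This is a reachability query in the product of the game, the machines, and an NFA for $A^j$. The product has at most exponential size even for AFA goals, so the query is in PSPACE.

\paragraph{Agents in $W$}
The product of the game, the machines, and the DFA for $A^i$ from Section~\ref{sec:product} is a finite Markov chain. We have $u_i=1$ iff an accepting state is reachable from every reachable state of this chain. This can be checked in space polynomial in the input and in the logarithm of the size of the chain. We obtain PSPACE for DFA and NFA goals, and EXPSPACE for AFA goals.

\paragraph{Lower Bound}
Verification is PSPACE-hard already for pure bounded-channel machines and DFA goals in iBGs \cite{RV22}. For AFA goals, apply Lemma~\ref{lem:faulty} to a deterministic exponential-space machine $M$. Agent 1 is then not needed. Let Agent 0 choose its letters uniformly, give it the faulty words as its goal, and let $W=\{0\}$. If $M$ rejects, then every infinite word has a faulty prefix, so $u_0=1$. If $M$ accepts, then with positive probability Agent 0 writes the correct computation up to the accepting state. No prefix of such a play is faulty, so $u_0<1$. Since EXPSPACE is closed under complement, verification is EXPSPACE-hard. The same effect of acceptance by a prefix makes LTLf model checking of nonterminating transducers EXPSPACE-complete \cite{BLTVW23}.

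\begin{theorem}\label{thm:ver}
Deciding whether a profile of randomized Moore machines is a $W$-NE is PSPACE-complete for DFA and NFA goals, and EXPSPACE-complete for AFA goals. The upper bounds hold for stochastic CGSs and for iBGs, and the lower bounds hold for iBGs with bounded-channel representations allowed.
\end{theorem}

\section{Concluding Remarks}

We have extended the classification of \cite{RV21,RV22} to randomized strategies and to limits of approximate equilibria. In iBGs more outcomes become realizable, while the three complexity classes stay the same. Stochastic transitions and hidden actions leave the bounds for NFA and AFA goals unchanged, although the limit problem then depends on the exact probabilities. Two features of the pure setting do change. With stochastic transitions, realizability is as hard for DFA goals as for NFA goals. With randomized strategies, the complexity of verification depends on the representation of the goals.

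Our results concern payoff vectors in $\{0,1\}^k$ and strategies that depend only on the visited states. The second assumption is no restriction in iBGs. In a general CGS, agents who remember their own hidden actions might use them to correlate in secret, and we do not know whether limit realizability is decidable for such strategies. Infinite-horizon goals also remain open, since Lemma~\ref{lem:punish}(b) uses the fact that an agent can win only on a finite prefix.

\end{document}
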